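# The Inference Degrees of Controller Synthesis in the Branch Learning Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the branch learning model, synthesizing a controller means computing an infinite recursive branch of a recursive tree from a program for the tree. Ott and Stephan ordered oracles by their power for this task and determined the order under restrictions on the oracles. We determine it for all pairs of oracles. An oracle $B$ is at least as powerful as $A$ exactly in three cases: $B$ computes $A$; $B$ computes the jump $K'$ of the halting problem $K$; or $B$ is PA-complete relative to $K$ and computes a total majorant for every partial $A$-recursive function.

We also give the full classification for synthesis by total procedures. For weak BC-style branch learning we extend the known classification from the oracles below $K$ to the oracles below $K'$. In this range Turing reducibility has to be replaced by a strictly weaker relation.

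## 1 Introduction

The branch learning model of Kummer and Ott [6] represents a control problem by a recursive tree and a correct controller by an infinite recursive branch. A learner looks for such a branch while observing the tree. A synthesis procedure receives a program for the tree instead. The collection of classes of trees which admit synthesis with oracle $A$ is called $Uni[A]$. The variant with total procedures is called $TUni[A]$.

Ott and Stephan [8] asked when one oracle can replace another, following the study of inference degrees in function learning [3, 7]. For synthesis they proved

$$Uni[A]\subseteq Uni[B]\iff A\le_T B\ \text{ or }\ K'\le_T B,$$

except in the case that $A$ is Turing incomparable with $K$ and $K\le_T B$ [8, Theorems 4.8 and 4.9]. They showed by an example that the equivalence can fail in this case [8, Theorem 4.10], but did not characterize the inclusion there. For $TUni$ they found the omniscient oracles and treated the case $K\not\le_T B$ [8, Theorems 5.3 and 5.6]. To our knowledge, these restrictions have not been lifted since.

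We remove them. Our main result, Theorem 3.8, says that for arbitrary $A$ and $B$ there is exactly one further way in which $Uni[A]\subseteq Uni[B]$ can hold:

> $B$ is PA-complete relative to $K$, and every partial $A$-recursive function is majorized by a total $B$-recursive function.

The same conditions decide when $Uni[B]$ contains finite branch learning with oracle $A$. This was known for $A\le_T K$ [8, Theorem 4.5]. Theorem 4.3 gives the classification for $TUni$. There $K''$ takes the place of $K'$, and only total $A$-recursive functions have to be majorized. It follows that the example of [8] reflects the typical situation: an oracle which is PA-complete relative to $K$ can replace almost every oracle, while any other oracle can replace only the sets it computes.

The sufficiency of the new conditions follows the argument of [8, Theorem 4.10]. Our main contribution is their necessity. We let a synthesis procedure solve many choice problems for which one value $\psi(x)$ is a possible answer. A procedure with a weak oracle must make mistakes, and each mistake reveals something about $\psi(x)$. The mistakes turn out to suffice for computing or bounding $\psi(x)$.

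Finally we consider weak BC-style learning. For $A\le_T K$, an oracle $B$ can replace $A$ iff $A\le_T B$ or $B$ is high [8, Theorem 7.10]. We show that this fails for $A\le_T K'$, and we give the exact condition for all such $A$ and all $B$. The condition is also exact for arbitrary $A$ under a hypothesis on $B'$. Unlike the results on synthesis, this one does not cover all pairs of oracles.

## 2 Notation and Definitions

We follow the notation of [8]; see [2, 9] for recursion theory. Thus $\varphi_e$ is the $e$-th partial recursive function, $W_e$ is its domain, $A'$ is the jump of $A$, and $K=\emptyset'$. Sets are identified with their characteristic functions and strings with their code numbers. We write $\preceq$ for the initial segment relation and $f\restriction n$ for $f(0)\ldots f(n-1)$. A total function $h$ *majorizes* a partial function $\psi$ if $\psi(x)\le h(x)$ for all $x\in dom(\psi)$.

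An oracle $B$ is *high* if $K'\le_T B'$. It is *PA-complete relative to $K$* if every partial $K$-recursive $0,1$-valued function has a total $B$-recursive extension, which may be taken $0,1$-valued. This property follows from $K'\le_T B$, and it implies $K\le_T B$. By the relativized Low Basis Theorem, some $B<_T K'$ has it.

The $\Pi_2$ sets are the complements of the sets r.e. in $K$. Fix a $K$-recursive enumeration of $K'$. Let $\kappa(y)$ be the stage at which $y$ appears in it, with $\kappa(y)=\infty$ for $y\notin K'$. The relation $\kappa(y)\le s$ is $K$-recursive.

A *tree* is a subset of $\omega^*$ closed under initial segments. An index $i$ *solves* a tree $T$ if $\varphi_i$ is total and all its initial segments lie in $T$. $TREE$ is the class of recursive trees which are solved by some index.

**Definition 2.1.** A *choice problem* is a family $P=(P_z)_{z\in\omega}$ of subsets of $\omega$ such that the relation $a\in P_z$ is $\Pi_2$.

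Solving trees is a choice problem, namely

$$S_e:=\{i:\ \varphi_i\text{ is total and }(\forall n)[\varphi_e(\varphi_i\restriction n)\downarrow=1]\}.$$

Conversely, every choice problem can be expressed by trees. We write least witnesses along the branches, as is done throughout [8].

**Lemma 2.2.** *For every choice problem $P$ there are uniformly recursive trees $T_z$ and a recursive function $b$ such that:*

1. *$z$ is the only node of length one in $T_z$;*
2. *every infinite branch $\beta$ of $T_z$ satisfies $\beta(1)\in P_z$;*
3. *if $a\in P_z$, then $b(z,a)$ solves $T_z$.*

*Proof.* Choose a recursive $R$ with $a\in P_z\iff(\forall m)(\exists t)R(z,a,m,t)$. Let $T_z$ consist of the initial segments of all strings $z\,a\,t_0\ldots t_{n-1}$, $n\ge0$, in which each $t_m$ is the least $t$ with $R(z,a,m,t)$. The program $b(z,a)$ computes $z\,a\,t_0t_1\ldots$ by searching for these witnesses. $\square$

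The next lemma is the selection principle used in [8, Theorem 4.10]. We include a proof.

**Lemma 2.3.** *Let $B$ be PA-complete relative to $K$ and let $P$ be a choice problem. There is a total $B$-recursive $c$ such that $c(z,m)\in P_z$ whenever $P_z$ meets $[0,m]$.*

*Proof.* For $i<m$ define $\chi(z,i,m)$ by enumerating the complement of $P_z$ with oracle $K$. At each stage, stop with output 1 if $i$ has appeared. Otherwise stop with output 0 if all of $i+1,\ldots,m$ have appeared.

Let $\chi^*$ be a total $0,1$-valued $B$-recursive extension of $\chi$. Let $c(z,m)$ be the least $i<m$ with $\chi^*(z,i,m)=0$, or $m$ if there is none.

Suppose that $i<m$ and that $P_z$ meets $[i,m]$. If $i\notin P_z$, then $\chi(z,i,m)=1$. If $P_z$ misses $[i+1,m]$, then $\chi(z,i,m)=0$. Hence $\chi^*(z,i,m)=0$ implies $i\in P_z$, and $\chi^*(z,i,m)=1$ implies that $P_z$ meets $[i+1,m]$. The claim follows by induction on $i$. $\square$

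## 3 Uniform Computation

We first recall the criteria from [6, 8]. A *learner* with oracle $A$ computes from each $T\restriction n$ a guess, which is an index or the symbol "?". We describe learners only for the oracle at hand. They can be made to converge for every oracle by using a growing time bound and repeating the last guess obtained.

**Definition 3.1.** Let $\mathcal C\subseteq TREE$.

- $\mathcal C\in Uni[A]$ if there is a partial $A$-recursive $g$ such that $g(e)$ is defined and solves $T$ whenever $\varphi_e=T\in\mathcal C$.
- $\mathcal C\in BranchEx[A]$ if some learner with oracle $A$ converges on every $T\in\mathcal C$ to an index solving $T$.
- $\mathcal C\in BranchFin[A]$ if, in addition, this index is the learner's only guess on $T$ other than "?".

**Fact 3.2** [6, 8]. *$BranchFin[A]\subseteq Uni[A]$, and $TREE\in Uni[K']$.*

For the first statement, run the learner on $\varphi_e$ until it outputs an index. For the second, search for an element of $S_e$.

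All lower bounds for synthesis come from one kind of class.

**Definition 3.3.** Let $\psi$ be a partial function and $P$ a choice problem. Apply Lemma 2.2 to the choice problem whose member with index $\langle x,y\rangle$ is $P_y$, and call the resulting trees $T_{x,y}$. Put

$$\mathcal C(\psi,P):=\{T_{x,y}:\ \psi(x)\downarrow\in P_y\text{ and }T_{x,y}\text{ has no index }e<x\}.$$

A partial function $\theta$ *imitates $\psi$ on $P$* if, for each $x\in dom(\psi)$, the implication

$$\psi(x)\in P_y\implies\theta(x,y)\downarrow\in P_y\tag{$*$}$$

fails for at most $x$ numbers $y$. An oracle $B$ *imitates $\psi$* if for every choice problem $P$ some partial $B$-recursive function imitates $\psi$ on $P$.

The restriction on indices, and the exceptions it causes, will let us reuse these classes in Section 4.

**Lemma 3.4.**

1. *If $\psi$ is partial $A$-recursive, then $\mathcal C(\psi,P)\in BranchFin[A]$.*
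2. *If $\mathcal C(\psi,P)\in Uni[B]$, then some partial $B$-recursive function imitates $\psi$ on $P$.*

*Proof.* (1): Wait for the node $\langle x,y\rangle$ and for $\psi(x)$ to converge. Then output $b(\langle x,y\rangle,\psi(x))$.

(2): Let $g$ be the synthesis procedure, and let $u$ be recursive with $\varphi_{u(x,y)}=T_{x,y}$. Put

$$\theta(x,y):=\varphi_{g(u(x,y))}(1).$$

By Lemma 2.2, $(*)$ holds unless $T_{x,y}$ has an index below $x$. The trees are pairwise distinct, so this happens for at most $x$ numbers $y$. $\square$

We now draw two consequences from imitation. The first step of the next proof adapts [8, Theorem 4.8].

**Lemma 3.5.** *If $B$ imitates the characteristic function of $A$ and $A\not\le_T B$, then $B$ is PA-complete relative to $K$.*

*Proof.* We first show $K\le_T B$. Assume otherwise and fix $i\in\{0,1\}$. Let $P_y=\{i\}$ for $y\notin K$ and $P_y=\{1-i\}$ for $y\in K$. Take a partial $B$-recursive $\theta$ imitating $A$ on $P$. The sets

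$$E_x:=\{y\in K:\theta(x,y)\downarrow=i\}$$

are uniformly r.e. in $B$. If $A(x)=1-i$, then $\#E_x\le x$.

If $A(x)=i$, then $\theta(x,y)=i$ for almost all $y\notin K$. In this case $E_x$ is infinite, since otherwise $\overline K$ would differ only finitely from the $B$-r.e. set $\{y:\theta(x,y)\downarrow=i\}$.

Thus $\{x:A(x)=i\}=\{x:\#E_x>x\}$ is r.e. in $B$. As this holds for both $i$, we get $A\le_T B$, a contradiction.

Now let $\chi$ be any partial $K$-recursive $0,1$-valued function. Consider the choice problem

$$P_y:=\begin{cases}\{\chi(y)\}&\text{if }\chi(y)\downarrow,\\ \{0,1\}&\text{otherwise,}\end{cases}$$

and take a partial $B$-recursive $\theta$ imitating $A$ on it. Since $K\le_T B$, the sets

$$E_{x,i}:=\{y:\chi(y)\downarrow=i\ \wedge\ \theta(x,y)\downarrow\ne i\}$$

are uniformly r.e. in $B$. If $\#E_{x,i}>x$, then $A(x)=1-i$. If every $x$ had such an $i$, a search for it would compute $A$ from $B$. So we can fix an $x$ for which both $E_{x,0}$ and $E_{x,1}$ are finite.

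On input $y$, run the computations of $\chi(y)$ and $\theta(x,y)$ in parallel and take the first value found. This defines a partial $B$-recursive function. Its domain is cofinite, because $A(x)\in P_y$ for all $y\notin dom(\chi)$. By the choice of $x$, it agrees with $\chi$ on almost all of $dom(\chi)$. A finite correction makes it a total extension of $\chi$. $\square$

**Lemma 3.6.** *Let $K\le_T B$ and $K'\not\le_T B$. If $B$ imitates $\psi$, then there is a partial $B$-recursive $q$ with $q(x)\downarrow\ge\psi(x)$ for all $x\in dom(\psi)$.*

*Proof.* Put $P_y:=\{a:\ y\notin K'\text{ or }\kappa(y)\le a\}$. This is a choice problem. Take a partial $B$-recursive $\theta$ imitating $\psi$ on it. The sets

$$D_x:=\{y:\theta(x,y)\downarrow<\kappa(y)\},\qquad E_x:=D_x\cap K'$$

are uniformly r.e. in $B$. To compute $q(x)$, enumerate $x+1$ distinct elements $y$ of $E_x$ and output the largest of their values $\kappa(y)$.

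Let $x\in dom(\psi)$. By $(*)$, the set $D_x$ contains almost all $y\notin K'$. If $E_x$ were finite, then $\overline{K'}$ would be r.e. in $B$. Since $K'$ is r.e. in $B$, this would give $K'\le_T B$. So $E_x$ is infinite and $q(x)$ is defined.

At least one of the $x+1$ numbers $y$ found satisfies $(*)$. For this $y$ we have $\theta(x,y)\notin P_y$, and therefore $\psi(x)\notin P_y$. Hence $\psi(x)<\kappa(y)\le q(x)$. $\square$

Stephan and Yu [10] call $A$ *strongly hyperimmune-free relative to $B$* if every partial $A$-recursive $\psi$ has a bound $q$ as in Lemma 3.6. They showed that this is equivalent to $A\le_T B$ when $K\not\le_T B$; see also [1]. We need the following related observation, for which we claim no novelty.

**Lemma 3.7.** *If $A$ is strongly hyperimmune-free relative to $B$ and $A\not\le_T B$, then every partial $A$-recursive function is majorized by a total $B$-recursive function.*

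*Proof.* Let $p$ be partial $A$-recursive. Put $\psi(y,x,i)=0$ if $A(x)=i$, and $\psi(y,x,i)=p(y)$ otherwise. Let $q$ be a partial $B$-recursive bound for $\psi$. Then $q(y,x,A(x))$ is always defined.

For every $y$ there is an $x$ such that both $q(y,x,0)$ and $q(y,x,1)$ are defined. Otherwise, for some fixed $y$, the value $A(x)$ would be the unique $i\in\{0,1\}$ with $q(y,x,i)\downarrow$, so $A\le_T B$. Search for such an $x$, and let $h(y)$ be the larger of the two values. Then $h$ is total, $B$-recursive, and majorizes $p$. $\square$

**Theorem 3.8.** *For all oracles $A$ and $B$ the following are equivalent:*

1. $Uni[A]\subseteq Uni[B]$.
2. $BranchFin[A]\subseteq Uni[B]$.
3. *One of the following holds:*
   - *(a) $A\le_T B$;*
   - *(b) $K'\le_T B$;*
   - *(c) $B$ is PA-complete relative to $K$, and every partial $A$-recursive function is majorized by a total $B$-recursive function.*

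*Proof.* (1) $\Rightarrow$ (2): This follows from Fact 3.2.

(2) $\Rightarrow$ (3): By Lemma 3.4, $B$ imitates every partial $A$-recursive function. Assume that (a) and (b) fail. By Lemma 3.5, $B$ is PA-complete relative to $K$, and in particular $K\le_T B$. By Lemma 3.6, $A$ is strongly hyperimmune-free relative to $B$. Lemma 3.7 gives (c).

(3) $\Rightarrow$ (1): Case (a) is immediate, and case (b) follows from Fact 3.2. In case (c), let $\mathcal C\in Uni[A]$ via $g$, and let $h$ be a total $B$-recursive majorant of $g$. Apply Lemma 2.3 to $(S_e)_{e\in\omega}$ to obtain $c$. If $\varphi_e=T\in\mathcal C$, then $g(e)\in S_e\cap[0,h(e)]$. Hence $c(e,h(e))$ solves $T$. $\square$

Note that the procedure constructed in case (c) is total. Also, if $K\le_T A$, then (c) yields a $B$-recursive bound for $\kappa$ on $K'$, so (c) implies (b). This explains why no third case appears in [8, Theorem 4.9]. In general, however, case (c) is common.

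**Corollary 3.9.** *If $B$ is PA-complete relative to $K$, then $\{A:Uni[A]\subseteq Uni[B]\}$ has Lebesgue measure 1. Otherwise this class equals $\{A:A\le_T B\}$.*

*Proof.* The second statement holds because (b) and (c) both imply that $B$ is PA-complete relative to $K$.

For the first, let $h(e,x)$ be the least $n$ such that $\{X:\varphi^X_e(x)\downarrow>n\}$ has measure at most $2^{-x}$. This condition on $n$ is $\Pi_1$ and holds for all large $n$, so $h$ is total and $K$-recursive. By the Borel–Cantelli Lemma, almost every $A$ has the property that each $\varphi^A_e$ is majorized by a finite variant of $\lambda x.h(e,x)$. Thus (c) holds for almost every $A$. $\square$

The proof of Theorem 3.8 also extends the comparison of EX-style learning with synthesis [8, Corollary 6.5] to learners with oracles.

**Corollary 3.10.** *$BranchEx[A]\subseteq Uni[B]\iff A'\le_T B$ or $K'\le_T B$.*

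*Proof.* ($\Leftarrow$): Given an index of a tree on which the learner converges, $A'$ can find the final guess. So $BranchEx[A]\subseteq Uni[A']$. The other case is Fact 3.2.

($\Rightarrow$): A partial $A'$-recursive $\psi$ has a total $A$-recursive approximation $\psi_n(x)$ which converges to $\psi(x)$ on $dom(\psi)$. The guesses $b(\langle x,y\rangle,\psi_n(x))$ show that $\mathcal C(\psi,P)\in BranchEx[A]$. Hence $B$ imitates every partial $A'$-recursive function. As in Theorem 3.8, one of (a), (b), (c) holds with $A'$ in place of $A$. Since $K\le_T A'$, case (c) implies (b). $\square$

## 4 Uniform Computation via Total Functions

**Definition 4.1.** $\mathcal C\in TUni[A]$ if $\mathcal C\in Uni[A]$ via a total $A$-recursive function.

We have $TREE\in TUni[K'']$, since $K''$ can decide whether $S_e$ is empty [8, Theorem 5.3].

A total procedure cannot wait for its input program to reveal the node $\langle x,y\rangle$. As in [8, Theorem 5.6], it can instead pass a finite table of values to its output program.

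**Lemma 4.2.**

1. *If $\psi$ is total and $A$-recursive, then $\mathcal C(\psi,P)\in TUni[A]$.*
2. *If $\mathcal C(\psi,P)\in TUni[B]$ and $K\le_T B$, then some total $B$-recursive function imitates $\psi$ on $P$.*

*Proof.* (1): On input $e$, compute the table $\psi(0),\ldots,\psi(e)$. Output an index of the following program, with the table built in:

> *Search for a string of length one on which $\varphi_e$ takes the value 1, and let $\langle x,y\rangle$ be its entry. If $x\le e$, run the program $b(\langle x,y\rangle,\psi(x))$.*

This procedure is total. If $\varphi_e=T_{x,y}\in\mathcal C(\psi,P)$, then $x\le e$ by Definition 3.3, so the output solves $T_{x,y}$.

(2): In the proof of Lemma 3.4, $g$ is now total. Use $K$ to decide whether $\varphi_{g(u(x,y))}(1)$ converges, and put $\theta(x,y)=0$ if it does not. $\square$

**Theorem 4.3.** *For all oracles $A$ and $B$, the inclusion $TUni[A]\subseteq TUni[B]$ holds iff one of the following holds:*

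- *(a) $A\le_T B$;*
- *(b) $K''\le_T B$;*
- *(c) $B$ is PA-complete relative to $K$, and every total $A$-recursive function is majorized by a total $B$-recursive function.*

*The same conditions, with $K'$ in place of $K''$ in (b), characterize $TUni[A]\subseteq Uni[B]$.*

*Proof.* ($\Leftarrow$): Cases (a) and (b) are clear for both statements. In case (c), use the total function $\lambda e.c(e,h(e))$ from the proof of Theorem 3.8. Now $h$ has to majorize only a total function $g$.

($\Rightarrow$): Under either inclusion, $B$ imitates every total $A$-recursive function, by Lemmas 4.2 and 3.4. Assume $A\not\le_T B$. Then $B$ is PA-complete relative to $K$ by Lemma 3.5. If $K'\not\le_T B$, Lemma 3.6 gives (c). This proves the second statement.

For the first statement, it remains to derive (c) when $K'\le_T B$ and $K''\not\le_T B$. Let $\psi$ be total and $A$-recursive. Consider the choice problem

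$$P_y:=\{a:(\forall n\ge a)[n\in W_y]\}.$$

Each $P_y$ is closed upwards, and membership in $P_y$ is uniformly $B$-recursive. The set $Cof=\{y:P_y\ne\emptyset\}$ is the index set of the cofinite sets, so $Cof\equiv_T K''$.

By Lemma 4.2, some total $B$-recursive $\theta$ imitates $\psi$ on $P$. The sets

$$E_x:=\{y\in Cof:\theta(x,y)\notin P_y\}$$

are uniformly r.e. in $B$. Each $E_x$ is infinite, because $Cof\setminus E_x=\{y:\theta(x,y)\in P_y\}$ is $B$-recursive and $Cof$ is not.

Enumerate $x+1$ distinct elements $y$ of $E_x$, and let $h(x)$ be the largest of their values $\min P_y$. Then $h$ is total and $B$-recursive. One of these $y$ satisfies $(*)$, so $\psi(x)\notin P_y$. Hence $\psi(x)<\min P_y\le h(x)$. $\square$

## 5 Weak BC-style Branch Learning

**Definition 5.1** [6]. $\mathcal C\in BranchWBC[A]$ if there is a learner with oracle $A$ such that, on every $T\in\mathcal C$, almost all of its guesses solve $T$.

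**Fact 5.2** [8, Theorem 7.2]. *$TREE\in BranchWBC[B]$ iff $B$ is high.*

A learner can sometimes work with approximations to its oracle. For generic oracles this idea goes back to Gasarch and Pleszkoch [4]. Related approximations, at the level of r.e. sets, occur in Haught's work [5]. We need a version for $\Pi_2$ sets.

**Definition 5.3.** We write $A\sqsubseteq B$ if there is a $B$-recursive sequence of binary strings $\sigma_n$, with $|\sigma_n|=n$, such that every $\Pi_2$ set containing all initial segments of $A$ contains almost all $\sigma_n$.

Clearly $A\le_T B$ implies $A\sqsubseteq B$. For $A\le_T K$ the converse holds too, since the set of initial segments of $A$ is then $\Pi_2$.

**Theorem 5.4.** *If $A\sqsubseteq B$, then $BranchWBC[A]\subseteq BranchWBC[B]$.*

*Proof.* Let $M^A$ learn $\mathcal C$. For a tree $T$ and a binary string $\sigma$, take the largest $k\le|\sigma|$ such that $M^\sigma(T\restriction k)$ halts within $|\sigma|$ steps, with all queries below $|\sigma|$. Let $h_T(\sigma)$ be its output, or "?" if there is no such $k$. On input $T\restriction n$ the new learner outputs $h_T(\sigma_n)$.

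For $T\in\mathcal C$, the set $Q:=\{\sigma:h_T(\sigma)\text{ solves }T\}$ is $\Pi_2$. Along the initial segments of $A$ the number $k$ tends to infinity, so $Q$ contains almost all of them. Add the finitely many missing ones and apply Definition 5.3. Since the $\sigma_n$ are distinct, almost all of them lie in $Q$. $\square$

For the converse we again pass to choice problems.

**Lemma 5.5.** *Assume $BranchWBC[A]\subseteq BranchWBC[B]$. Let $P$ be a choice problem and $a$ a total $A$-recursive function. There is a total $B$-recursive $v$ such that, for every $z$: if $a(z,n)\in P_z$ for almost all $n$, then $v(z,n)\in P_z$ for almost all $n$.*

*Proof.* Take the trees of Lemma 2.2. Let $\mathcal C$ consist of those $T_z$ for which $a(z,n)\in P_z$ for almost all $n$. The guesses $b(z,a(z,n))$ show that $\mathcal C\in BranchWBC[A]$.

Fix a learner for $\mathcal C$ with oracle $B$, and let $h_{z,k}$ be its guess on $T_z\restriction k$. Take the largest $k\le n$ such that $h_{z,k}$ is an index and $\varphi_{h_{z,k}}(1)$ converges within $n$ steps. Let $v(z,n)$ be this value, or 0 if there is no such $k$. For $T_z\in\mathcal C$ the chosen $k$ tends to infinity with $n$, so Lemma 2.2 gives the claim. $\square$

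If $B$ is not high, then $K'$ is r.e. in $B'$ but not recursive in $B'$. Consequently:

$$\text{every set which is r.e. in }B'\text{ and contains }\overline{K'}\text{ also meets }K'.\tag{$**$}$$

**Lemma 5.6.** *If $BranchWBC[A]\subseteq BranchWBC[B]$ and $B$ is not high, then $A\le_T B'$.*

*Proof.* For $z=\langle x,i,y\rangle$, let $P_z=\{0\}$ if $y\notin K'$, and $P_z=\{n:n>\kappa(y)\}$ if $y\in K'$. This is a choice problem. Put $a(z,n)=0$ if $A(x)=i$, and $a(z,n)=n$ otherwise. Take $v$ from Lemma 5.5. The sets

$$Z_{x,i}:=\{y:\ v(\langle x,i,y\rangle,n)=0\text{ for almost all }n\}$$

are uniformly r.e. in $B'$. If $A(x)\ne i$, then $Z_{x,i}$ misses $K'$. If $A(x)=i$, then $Z_{x,i}$ contains $\overline{K'}$, so it meets $K'$ by $(**)$. Hence the relation $A(x)=i$ is r.e. in $B'$, and $A\le_T B'$. $\square$

A total function $d$ is *diagonally nonrecursive relative to $K'$* if $d(y)\ne\varphi^{K'}_y(y)$ whenever the latter is defined.

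**Theorem 5.7.** *Assume that $A\le_T K'$, or that $B'$ computes no function which is diagonally nonrecursive relative to $K'$. Then*

$$BranchWBC[A]\subseteq BranchWBC[B]\iff A\sqsubseteq B\ \text{ or }\ B\text{ is high}.$$

*Proof.* ($\Leftarrow$): This follows from Theorem 5.4 and Fact 5.2.

($\Rightarrow$): Assume that $B$ is not high. By Lemma 5.6, $A\le_T B'$, so $A$ has a $B$-recursive approximation $(A_s)_{s\in\omega}$.

In this proof we identify numbers with binary strings through a recursive bijection. Let $Q_0,Q_1,\ldots$ be a uniformly $\Pi_2$ list of all $\Pi_2$ sets of binary strings. Let $Q_i^\circ$ be the set of strings all of whose initial segments lie in $Q_i$. Write $\delta(y):=\varphi^{K'}_y(y)$, and choose a total $K$-recursive $\gamma$ with $\lim_n\gamma(y,n)=\delta(y)$ whenever $\delta(y)$ is defined.

Define $P_{i,e,y}$ to be the set of all $\sigma$ such that

$$\big(e\notin K'\wedge\sigma\in Q_i^\circ\big)\ \vee\ \big(\kappa(e)\le|\sigma|\wedge(\forall n\ge|\sigma|)[\gamma(y,n)\preceq\sigma]\big).$$

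Both alternatives are $\Pi_2$, so this is a choice problem. Apply Lemma 5.5 with $a(z,n)=A\restriction n$, and write $v_{i,e,y}(n)$ for the resulting strings. They have two properties:

(i) If $e\notin K'$ and $Q_i$ contains all initial segments of $A$, then $v_{i,e,y}(n)\in Q_i^\circ$ for almost all $n$.

(ii) If $e\in K'$ and $\delta(y)\downarrow\preceq A$, then for every $i$ we have $\delta(y)\preceq v_{i,e,y}(n)$ for almost all $n$.

Property (i) is immediate. For (ii), note that $P_{i,e,y}$ contains all sufficiently long initial segments of $A$, and that each of its members extends $\delta(y)$.

Call $m$ a *gap* for $(e,y)$ if there is an $i$ such that none of the strings $v_{i,e,y}(n)$, $n\in\omega$, extends $A\restriction m$. Since $A\le_T B'$, this relation is r.e. in $B'$.

We claim that some pair $(e,y)$ with $e\notin K'$ has no gap. Assume otherwise. By $(**)$, for every $y$ there is also an $e\in K'$ such that $(e,y)$ has a gap. A search with oracle $B'$ finds such an $e$ and such a gap $m(y)$. The function $m$ is total, and by (ii),

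$$\delta(y)\downarrow\preceq A\implies|\delta(y)|<m(y).$$

Thus $\lambda y.A\restriction m(y)$ is $B'$-recursive and diagonally nonrecursive relative to $K'$. By the hypothesis of the theorem, we must therefore have $A\le_T K'$. Then there is a recursive $r$ with $\delta(r(e))=A\restriction\kappa(e)$ for all $e\in K'$. This gives

$$e\in K'\iff\kappa(e)<m(r(e)),$$

so $K'\le_T B'$. As $B$ is not high, the claim follows.

Fix a pair $(e,y)$ as in the claim. Given $m$, search for the least $s\ge m$ with

$$(\forall i\le m)(\exists n\le s)[A_s\restriction m\preceq v_{i,e,y}(n)],$$

and put $\sigma_m:=A_s\restriction m$. The search ends because $m$ is not a gap. So the sequence $(\sigma_m)_{m\in\omega}$ is $B$-recursive.

Let $Q_i$ contain all initial segments of $A$. By (i), only finitely many of the strings $v_{i,e,y}(n)$ lie outside $Q_i^\circ$. If $m\ge i$ exceeds their lengths, then $\sigma_m$ is an initial segment of a member of $Q_i^\circ$, and hence $\sigma_m\in Q_i$. Therefore $A\sqsubseteq B$. $\square$

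For $A\le_T K$, Theorem 5.7 reduces to [8, Theorem 7.10]. We finish by showing that Turing reducibility does not suffice beyond $K$. Recall that $A$ is *2-generic* if, for every $\Sigma_2$ set $W$ of binary strings, some initial segment of $A$ either lies in $W$ or has no extension in $W$.

**Corollary 5.8.**

1. *For every 2-generic $A$ and every $B$: $BranchWBC[A]\subseteq BranchWBC[B]$ iff $A\le_T B'$ or $B$ is high.*
2. *There are an r.e. set $B$ which is not high and a set $C$ with $B<_T C\le_T K'$ such that $BranchWBC[B]=BranchWBC[C]$.*

*Proof.* (1): Necessity is Lemma 5.6. By genericity, a $\Pi_2$ set containing all initial segments of $A$ contains all extensions of one of them. So if $A\le_T B'$, any $B$-recursive approximation to $A$ yields strings $\tau_n=A_n\restriction n$ which witness $A\sqsubseteq B$. Sufficiency now follows from Theorem 5.4 and Fact 5.2.

(2): By Sacks' Jump Theorem there is an r.e. $B$ with $K<_T B'<_T K'$. Every nonrecursive r.e. set computes a 1-generic set; see [2, 9] for both results. Relativizing the latter to $K$, we obtain a 2-generic $A\le_T B'$. Put $C:=A\oplus B$. Since $A\not\le_T K$, we have $B<_T C\le_T K'$.

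For a binary string $\tau$, let $\hat\tau$ consist of the first $|\tau|$ bits of $\tau\oplus(B\restriction|\tau|)$. Let $Q$ be a $\Pi_2$ set containing all initial segments of $C$. Then $\{\tau:\hat\tau\in Q\}$ is $\Pi_2$, because $B\le_T K$, and it contains all initial segments of $A$. Hence it contains almost all of the strings $\tau_n$ from (1). So the strings $\hat\tau_n$ witness $C\sqsubseteq B$, and Theorem 5.4 gives $BranchWBC[C]\subseteq BranchWBC[B]$. The other inclusion follows from $B\le_T C$. $\square$

For weak BC-style learning, a pair of oracles is left undecided by these results only if $B$ is not high, $A\le_T B'$, $A\not\le_T K'$, and $B'$ computes a function which is diagonally nonrecursive relative to $K'$.
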